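# A Short Convergence Proof for Model-Free Robust Average-Reward Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust relative value iteration (RVI) TD and robust RVI Q-learning estimate and optimize the worst-case average reward of an uncertain Markov decision process (MDP). Wang, Velasquez, Atia, Prater-Bennette and Zou (2023b) established their almost sure convergence for unichain models by the ODE method. We give a short, self-contained proof that covers both algorithms under the same hypotheses. We first write down a seminorm, using sorted coordinates and geometric weights, in which the averaged Bellman operator contracts in one step. We then obtain boundedness and convergence together from Kronecker's lemma. The argument also shows that the limit is deterministic and independent of the initialization. Finally, one convexity estimate verifies the noise hypothesis for total variation, Chi-squared, Kullback–Leibler (KL) and Wasserstein uncertainty sets.

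## 1 Introduction

A policy trained by reinforcement learning (RL) in one environment is often used in a slightly different one. Robust MDPs account for this by judging the policy against the least favorable member of a set of transition kernels. With discounted rewards, the robust Bellman operator contracts the supremum norm, and the analysis of learning algorithms starts from that fact.

The average-reward criterion offers no such starting point. Its Bellman operator commutes with the addition of constants, and for a periodic model it need not contract in any norm on the quotient by constants. Wang et al. (2023b) introduced robust RVI TD and Q-learning for this setting. Their main result, stated in their Theorems 3.2 and 4.1, is that both algorithms converge almost surely to a solution of the corresponding Bellman equation.

Their proof has two rounds, one for boundedness and one for convergence. In each round an ODE is compared with a second, nonexpansive ODE, whose trajectories converge by a theorem of Borkar and Soumyanatha (1997). The stability theorem of Borkar and Meyn (2000) and an ODE tracking lemma carry the conclusions back to the iterates. In this paper we work directly with the iterates and need none of these results.

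### 1.1 Challenges and Contributions

Beyond basic facts on finite Markov chains, we use three textbook results: Banach's fixed-point theorem, the convergence of $L^2$-bounded martingales, and Kronecker's lemma. The core of the proof is the three lemmas of Appendix D. Statements in the main text are numbered as in Wang et al. (2023b).

**We give an explicit seminorm in which the averaged Bellman operator contracts.** A unichain model may be periodic, and there may be no state that is recurrent under every policy and kernel. To handle this, we sort the absolute values of the coordinates of a vector, weight them by $1,\eta,\eta^2,\dots$, and minimize the sum over constant shifts of the vector. Contraction then needs checking only on vectors with entries in $\{-1,0,1\}$. For those it follows from the absence of two disjoint closed sets. No products of matrices or hitting times are involved.

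**We prove boundedness and convergence in one argument.** The noise variance grows with the iterate, which is why boundedness is usually proved first. We show instead that the error is negligible compared with the running maximum of the iterates. This forces the maximum to stay finite and the error to vanish.

**We treat the nonlinear uncertainty sets together.** The convergence theorems assume an unbiased estimator with controlled variance. Wang et al. (2023b) verify this through a separate dual formula for each uncertainty set. We use only the convexity of the worst-case expectation in the nominal distribution.

### 1.2 Related Work

**Robust average-reward MDPs.** The robust Bellman equations and their interpretation are developed in Wang et al. (2023a,b). Xu et al. (2025a,b) obtain finite-sample bounds from seminorm contractions, under ergodicity assumptions. Their control result also needs an overlap condition and restrictions on the uncertainty radius. The ODE argument is the only earlier proof we know of that covers all unichain robust models and all Robbins–Monro stepsizes.

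**Non-robust average-reward MDPs.** RVI Q-learning and its ODE analysis are due to Abounadi et al. (2001), and Wan et al. (2024) extend the analysis to weakly communicating models. Bravo and Cominetti (2024) and Kar et al. (2026a,b) analyze the algorithm with polynomial stepsizes through Krasnoselskii–Mann iterations. The work closest to ours is Chen et al. (2026), which proves a one-step seminorm contraction for a lazy Bellman operator. It assumes a state reachable under every policy, and derives the seminorm from a multi-step hitting estimate by taking a supremum over policy sequences.

**Damping and contraction.** Averaging with the identity to remove periodicity goes back to Schweitzer (1971). Akian et al. (2023) prove contraction properties of damped iterations for stochastic games, and Akian et al. (2020) study existence and uniqueness of their bias vectors. The existence of *some* seminorm as in our Lemma D.1 can be deduced from the convergence theory of matrix products (Cao et al., 2008; see also Ofir and Morse, 2026) and the construction of Rota and Strang (1960). Our contribution is the explicit formula and its direct verification. The underlying norm is a Lorentz, or ordered weighted $\ell_1$, norm. Its decomposition along sign vectors is known (Zeng and Figueiredo, 2014).

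**Stochastic approximation.** Subtracting an averaged noise sequence and rescaling the noise by a running bound on the iterates both appear in Tsitsiklis (1994). Noise averaging is also central to Bravo and Cominetti (2024) and Chandak (2026), and Kar et al. (2026b) use a running maximum of mean-square residuals. Lemma D.3 is a compact arrangement of these ideas.

## 2 Preliminaries and Problem Formulation

Throughout, $\|\cdot\|$ is the supremum norm and $e$ is the all-ones vector.

**Average-reward MDPs.** Let $\mathcal S$ and $\mathcal A$ be finite, and let $r:\mathcal S\times\mathcal A\to[0,1]$. Policies are stationary and may be randomized. For a policy $\pi$ and a kernel $\mathsf P$, put $r_t=r(S_t,A_t)$ and
$$
g^\pi_{\mathsf P}(s)=\lim_{n\to\infty}\frac1n\,\mathbb E_{\pi,\mathsf P}\Big[\sum_{t<n}r_t\,\Big|\,S_0=s\Big].
$$
When this is constant in $s$, the relative value $V^\pi_{\mathsf P}(s)$ is the Cesàro limit of $\mathbb E_{\pi,\mathsf P}[\sum_{t<n}(r_t-g^\pi_{\mathsf P})\mid S_0=s]$.

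**Robust average-reward MDPs.** The uncertainty set is a product $\mathcal P=\bigotimes_{s,a}\mathcal P^a_s$ of subsets of the simplex $\Delta(\mathcal S)$. Write
$$
\sigma^a_s(V)=\min_{p\in\mathcal P^a_s}pV .
$$
As in Wang et al. (2023b), these minima are taken to be attained, and $\mathsf P_V$ denotes any kernel of minimizers. The sets $\mathcal P^a_s$ need not be convex.

The robust average reward $g^\pi_{\mathcal P}(s)$ is the infimum of the lower limit of $\frac1n\mathbb E[\sum_{t<n}r_t\mid S_0=s]$ over all sequences of kernels in $\mathcal P$. Our proofs apply unchanged if only constant sequences are allowed. The optimal value is $g^*_{\mathcal P}=\sup_\pi g^\pi_{\mathcal P}$.

**Unichain matrices.** A stochastic matrix is *unichain* if it has exactly one recurrent class. This holds if and only if it has no two disjoint nonempty closed sets, and also if and only if some index is reachable from every index. The convergence argument uses only the following property of the Bellman operators.

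**Definition 2.1.** A map $F:\mathbb R^d\to\mathbb R^d$ has *unichain differences* if there is a compact set $\mathcal K$ of unichain stochastic matrices such that, for all $x,y$,
$$
Fx-Fy=P(x-y)\quad\text{for some }P\in\mathcal K .
$$

Such a map is $1$-Lipschitz and satisfies $F(x+ce)=Fx+ce$.

## 3 Robust RVI TD for Policy Evaluation

Fix a policy $\pi$, and let
$$
\mathbf T^\pi V(s)=\sum_a\pi(a|s)\big(r(s,a)+\sigma^a_s(V)\big).
$$

**Assumption 1.** Every kernel in $\mathcal P$ gives a unichain transition matrix under $\pi$.

We begin with the meaning of the Bellman equation.

**Theorem 3.1** (Robust Bellman equation). *Under Assumption 1, suppose that*
$$
\mathbf T^\pi V=V+ge. \tag{1}
$$
*Then $g=g^\pi_{\mathcal P}=g^\pi_{\mathsf P_V}$, and $V-V^\pi_{\mathsf P_V}$ is constant.*

**Algorithm 1** (Robust RVI TD). Starting from any $V_0$, set
$$
V_{n+1}=V_n+\alpha_n\big(\hat{\mathbf T}V_n-f(V_n)e-V_n\big).
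$$

The estimate $\hat{\mathbf T}V_n$ uses fresh samples at each step. With $\mathcal F_n$ the history before these samples are drawn, we require, for all $s$,
$$
\mathbb E[\hat{\mathbf T}V_n\mid\mathcal F_n]=\mathbf T^\pi V_n,\qquad
\operatorname{Var}[\hat{\mathbf T}V_n(s)\mid\mathcal F_n]\le C(1+\|V_n\|^2). \tag{2}
$$

**Assumption 2.** The real-valued offset $f$ is $L_f$-Lipschitz, and $f(x+ce)=f(x)+c$ for all $x$ and all $c\in\mathbb R$.

**Assumption 3.** The stepsizes $\alpha_n\ge0$ satisfy $\sum_n\alpha_n=\infty$ and $\sum_n\alpha_n^2<\infty$.

**Theorem 3.2** (Convergence of robust RVI TD). *Let Assumptions 1–3 and (2) hold. Equation (1) has exactly one solution $(g,V^*)$ with $f(V^*)=g$. Almost surely, $V_n\to V^*$ and $f(V_n)\to g=g^\pi_{\mathcal P}$.*

**Remark 3.1.** This is slightly stronger than the original statement, which also assumes $f(cx)=cf(x)$ and allows the limit to depend on the initialization. The same applies to Theorem 4.1 below.

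## 4 Robust RVI Q-Learning for Control

For $Q\in\mathbb R^{\mathcal S\times\mathcal A}$, let
$$
V_Q(s)=\max_aQ(s,a),\qquad \mathbf HQ(s,a)=r(s,a)+\sigma^a_s(V_Q).
$$
A policy is *greedy* for $Q$ if at each state $s$ it uses only maximizers of $Q(s,\cdot)$.

**Assumption 4.** Assumption 1 holds for every policy.

**Lemma 4.1** (Optimal robust Bellman equation). *Suppose that*
$$
\mathbf HQ=Q+ge. \tag{3}
$$
*Then $g=g^*_{\mathcal P}$, and every policy greedy for $Q$ attains this value.*

**Algorithm 2** (Robust RVI Q-learning). Starting from any $Q_0$, set
$$
Q_{n+1}=Q_n+\alpha_n\big(\hat{\mathbf H}Q_n-f(Q_n)e-Q_n\big).
$$

The requirement on the estimate is now, for all $s,a$,
$$
\mathbb E[\hat{\mathbf H}Q_n\mid\mathcal F_n]=\mathbf HQ_n,\qquad
\operatorname{Var}[\hat{\mathbf H}Q_n(s,a)\mid\mathcal F_n]\le C(1+\|Q_n\|^2). \tag{4}
$$

**Theorem 4.1** (Convergence of robust RVI Q-learning). *Let Assumptions 2–4 and (4) hold. Equation (3) has exactly one solution $(g,Q^*)$ with $f(Q^*)=g$. Almost surely, $Q_n\to Q^*$ and $f(Q_n)\to g=g^*_{\mathcal P}$, and for all large $n$ every policy greedy for $Q_n$ is greedy for $Q^*$, hence optimal.*

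**Remark 4.1.** If $Q^*$ has a unique maximizing action at every state, the greedy policy is eventually constant. With ties, convergence of the policy must be understood as in the theorem. For example, take one state, two actions with equal rewards, and $\alpha_n=1/(n+1)$, and add an independent random sign to the first coordinate of $\mathbf HQ_n$. Then $n(Q_n(1)-Q_n(2))$ is a simple random walk, so the greedy action changes infinitely often.

## 5 Case Studies

This section verifies (2) and (4) for the estimators of Wang et al. (2023b). It is not needed for Theorems 3.2 and 4.1. Fix $(s,a)$, and let $s'_1,s'_2,\dots$ be independent samples from the nominal distribution $p$ at $(s,a)$. The operators $\hat{\mathbf T}$ and $\hat{\mathbf H}$ are obtained by replacing each $\sigma^a_s(V)$ with one of the following estimates.

### 5.1 Linear Model

For the contamination set $\{(1-\delta)p+\delta q:q\in\Delta(\mathcal S)\}$, take
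$$
\hat\sigma(V)=(1-\delta)V(s_1')+\delta\min_xV(x).
$$

### 5.2 Non-Linear Models

Let $\mathcal P^a_s=U(p)$, where $U(u)$ is the ball of radius $\delta$ about $u\in\Delta(\mathcal S)$ in total variation, Chi-squared divergence, KL divergence or Wasserstein distance $W_l$. Put $\phi(u)=\min_{q\in U(u)}qV$.

Let $\hat p_k$ be the empirical distribution of the first $2^k$ samples. Let $\hat p^{E}_{k+1}$ and $\hat p^{O}_{k+1}$ be those of the even- and odd-indexed samples among the first $2^{k+1}$. Independently, draw $J\ge0$ with $\Pr(J=k)=\theta_k=\Psi(1-\Psi)^k$. The multilevel estimate, of the type introduced by Blanchet and Glynn (2015), is
$$
\hat\sigma(V)=\phi(\hat p_0)+\frac{\Delta_J}{\theta_J},\qquad
\Delta_k=\phi(\hat p_{k+1})-\frac{\phi(\hat p^E_{k+1})+\phi(\hat p^O_{k+1})}2 .
$$

**Theorem 5.1.** *For each of the five models, with $0<\Psi<1/2$ in the nonlinear cases, conditions (2) and (4) hold for some finite $C$.*

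Wang et al. (2023b) use the same range of $\Psi$ in their total variation and Wasserstein proofs and a smaller range for Chi-squared. They quote the KL case from Liu et al. (2022). Our constant depends on the smallest positive nominal probability, a dependence their three direct proofs avoid. This has no effect on almost sure convergence.

## 6 Conclusion

The convergence of both robust RVI algorithms follows from one property: differences of the Bellman operator are given by a compact family of unichain matrices. An explicit seminorm turns this into a one-step contraction, and Kronecker's lemma controls the noise. Our bound on the contraction gap is exponentially small in the dimension, so the argument is not intended to give sharp finite-sample rates.

---

## Appendix A. Robust RVI TD

### A.1 Proof of Theorem 3.1

We use the standard telescoping argument (Puterman, 1994, Chapter 8). For any $\pi$, any $V$ and any sequence of kernels in $\mathcal P$,
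$$
\mathbb E[r_t+V(S_{t+1})\mid S_t]\ge\mathbf T^\pi V(S_t).
$$
Summing over $t$, with $S_0=s$, gives
$$
\mathbb E\sum_{t<n}r_t\ \ge\ \mathbb E\sum_{t<n}(\mathbf T^\pi V-V)(S_t)+V(s)-\mathbb EV(S_n), \tag{5}
$$
with equality under the stationary kernel $\mathsf P_V$.

If (1) holds, dividing by $n$ shows that $g^\pi_{\mathcal P}=g^\pi_{\mathsf P_V}=g$. The equality case also gives $\mathbb E\sum_{t<n}(r_t-g)=V(s)-\mathbb EV(S_n)$. Taking Cesàro limits, $V^\pi_{\mathsf P_V}=V-(\mu V)e$, where $\mu$ is the unique stationary distribution under $(\pi,\mathsf P_V)$. ∎

### A.2 Proof of Theorem 3.2

We check that $\mathbf T^\pi$ has unichain differences. Let $\bar{\mathcal P}^a_s$ be the closed convex hull of $\mathcal P^a_s$, and let $\bar{\mathcal P}=\bigotimes_{s,a}\bar{\mathcal P}^a_s$, which is compact.

First, Assumption 1 extends to $\bar{\mathcal P}$. If $q\in\bar{\mathcal P}^a_s$ has zero set $Z$, then $\sigma^a_s(\mathbf 1_Z)\le q\mathbf 1_Z=0$, so some $p\in\mathcal P^a_s$ also vanishes on $Z$. Each kernel in $\bar{\mathcal P}$ therefore allows every transition of some kernel in $\mathcal P$. A state reachable from everywhere under the latter remains so under the former.

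Next, let $p$ and $p'$ attain $\sigma^a_s(V)$ and $\sigma^a_s(V')$. Then
$$
p(V-V')\le\sigma^a_s(V)-\sigma^a_s(V')\le p'(V-V').
$$
Hence some $q^a_s\in\bar{\mathcal P}^a_s$ on the segment from $p$ to $p'$ satisfies
$$
\sigma^a_s(V)-\sigma^a_s(V')=q^a_s(V-V'). \tag{6}
$$
Definition 2.1 thus holds with the matrices $P(s,s')=\sum_a\pi(a|s)q^a_s(s')$, $q\in\bar{\mathcal P}$.

Lemma D.2, with $F=\mathbf T^\pi$, gives the unique pair $(g,V^*)$ and a function $\Phi$ satisfying (9). By (2), the noise $M_{n+1}=\hat{\mathbf T}V_n-\mathbf T^\pi V_n$ meets the conditions of Lemma D.3 with $C'=|\mathcal S|C$. Hence $V_n\to V^*$ and $f(V_n)\to g$ almost surely. Theorem 3.1 identifies $g$. ∎

## Appendix B. Robust RVI Q-Learning

### B.1 Proof of Lemma 4.1

Put $V=V_Q$. For every policy $\pi$, equation (3) gives
$$
\mathbf T^\pi V(s)=g+\sum_a\pi(a|s)Q(s,a)\le g+V(s).
$$
The equality case of (5) then yields $g^\pi_{\mathcal P}\le g^\pi_{\mathsf P_V}\le g$. If $\pi$ is greedy, then $\mathbf T^\pi V=V+ge$, and (5) yields $g^\pi_{\mathcal P}\ge g$. ∎

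### B.2 Proof of Theorem 4.1

We check that $\mathbf H$ has unichain differences. The number $V_Q(s)-V_{Q'}(s)$ lies between the smallest and largest entries of $(Q-Q')(s,\cdot)$. So there is a policy $\rho$ with
$$
V_Q(s)-V_{Q'}(s)=\sum_a\rho(a|s)(Q-Q')(s,a)\quad\text{for all }s.
$$
By (6), $\mathbf HQ-\mathbf HQ'=P(Q-Q')$, where
$$
P\big((s,a),(s',a')\big)=q^a_s(s')\,\rho(a'|s')\quad\text{for some }q\in\bar{\mathcal P}.
$$
As $q$ and $\rho$ vary, these matrices form a compact set. By Assumption 4 and Appendix A.2, some state $s^*$ is reachable from every state under $(\rho,q)$. If $\rho(a^*|s^*)>0$, then $(s^*,a^*)$ is reachable from every pair under $P$. Thus $P$ is unichain.

As before, Lemmas D.2 and D.3 give the unique pair $(g,Q^*)$ and the almost sure limits $Q_n\to Q^*$ and $f(Q_n)\to g$. Each of the finitely many strict inequalities between entries of $Q^*$ eventually holds for $Q_n$. From then on, every policy greedy for $Q_n$ is greedy for $Q^*$. Lemma 4.1 finishes the proof. ∎

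## Appendix C. Case Studies: Proof of Theorem 5.1

Variance is convex and $\|V_Q\|\le\|Q\|$. It therefore suffices to show that $\hat\sigma(V)$ has mean $\sigma^a_s(V)$ and variance at most a constant times $\|V\|^2$. For contamination this is immediate, since $\sigma^a_s(V)=(1-\delta)pV+\delta\min_xV(x)$ and $|\hat\sigma(V)|\le\|V\|$.

In the other four models, the set $\{(u,q):q\in U(u)\}$ is convex. Indeed, total variation is a norm of $q-u$, the Chi-squared and KL divergences are sums of perspectives of convex functions, and $W_l^l$ is jointly convex because couplings can be mixed. Hence $\phi$ is convex, and clearly $|\phi|\le\|V\|$.

Let $\beta$ be the smallest positive entry of $p$, and let $B=2\|V\|/\beta$. We claim that every distribution $u$ supported within the support of $p$ satisfies
$$
|\phi(u)-\phi(p)|\le B\|u-p\|. \tag{7}
$$
Put $t=\|u-p\|/\beta$. The claim is trivial unless $0<t<1$. In that case $\psi(\tau)=\phi(p+\tau(u-p)/t)$ is defined and convex on $[-1,1]$, so
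$$
\psi(0)-\psi(-1)\le\frac{\psi(t)-\psi(0)}t\le\psi(1)-\psi(0).
$$
Both outer terms have absolute value at most $2\|V\|$, which proves (7).

Let $\xi_k=\phi(\hat p_k)-\phi(p)$. Since $\mathbb E\|\hat p_k-p\|^2\le\sum_x\operatorname{Var}\hat p_k(x)\le2^{-k}$, inequality (7) gives $\mathbb E\xi_k^2\le B^22^{-k}$. Both $\hat p^E_{k+1}$ and $\hat p^O_{k+1}$ have the law of $\hat p_k$, so
$$
\mathbb E\Delta_k=\mathbb E\xi_{k+1}-\mathbb E\xi_k,\qquad \mathbb E\Delta_k^2\le4B^22^{-k}.
$$
For $\Psi<1/2$ it follows that
$$
\mathbb E\Big(\frac{\Delta_J}{\theta_J}\Big)^2=\sum_k\frac{\mathbb E\Delta_k^2}{\theta_k}\le\frac{4B^2}{\Psi}\sum_k(2-2\Psi)^{-k}<\infty .
$$
Together with $|\phi(\hat p_0)|\le\|V\|$, this gives the variance bound and integrability. Finally, since $\mathbb E\xi_k\to0$,
$$
\mathbb E\hat\sigma(V)=\phi(p)+\mathbb E\xi_0+\sum_k(\mathbb E\xi_{k+1}-\mathbb E\xi_k)=\phi(p)=\sigma^a_s(V).\qquad∎
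$$

## Appendix D. Technical Lemmas

For $x\in\mathbb R^d$, let $|x|_{(1)}\ge\dots\ge|x|_{(d)}$ be the absolute values of its entries in decreasing order. For $0<\eta\le1/2$, define
$$
|x|_\eta=\sum_{j=1}^d\eta^{j-1}|x|_{(j)},\qquad N(x)=\min_{c\in\mathbb R}|x-ce|_\eta .
$$
The function $|\cdot|_\eta$ is a norm, because it is the maximum of $\sum_j\eta^{j-1}|x_{\tau(j)}|$ over permutations $\tau$. It satisfies $\|x\|\le|x|_\eta\le2\|x\|$. The seminorm $N$ is the corresponding quotient norm on $\mathbb R^d/\mathbb Re$.

**Lemma D.1** (One-step contraction). *Let $\mathcal K$ be a compact set of unichain stochastic $d\times d$ matrices. There is $\eta\in(0,1/2]$ such that, with $\lambda=\eta^d$,*
$$
N\big(x+\alpha(P-I)x\big)\le(1-\lambda\alpha)N(x)
$$
*for all $P\in\mathcal K$, $x\in\mathbb R^d$ and $0\le\alpha\le1/2$.*

*Proof.* The left side is convex in $\alpha$, so it suffices to treat $\alpha=1/2$. Write $L=(I+P)/2$.

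We first choose $\eta$. Suppose that $v\in\{-1,0,1\}^d$ takes both values $\pm1$. If $|(Lv)_i|=1$ whenever $v_i\ne0$, then $(Pv)_i=v_i$ at all such $i$. The sets $\{v=1\}$ and $\{v=-1\}$ would then both be closed, which is impossible. So $\min_{i:v_i\ne0}|(Lv)_i|<1$. There are finitely many such $v$ and $\mathcal K$ is compact, so these minima are all at most $1-\eta$ for some $\eta\in(0,1/2]$.

Now let $v\in\{-1,0,1\}^d$ have $k\ge1$ nonzero entries, and put
$$
w=\begin{cases}Lv&\text{if $v$ takes both values $\pm1$},\\ Lv-e/2&\text{if }v\ge0,\\ Lv+e/2&\text{if }v\le0.\end{cases}
$$
Then $\|w\|\le1$, and at most $k-1$ entries of $w$ exceed $1-\eta$ in absolute value. In the first case this follows from the choice of $\eta$, since $|w_i|\le1/2$ wherever $v_i=0$. In the other two cases $\|w\|\le1/2$. Therefore
$$
N(Lv)\le|w|_\eta\le\sum_{j=1}^{k-1}\eta^{j-1}+(1-\eta)\sum_{j=k}^d\eta^{j-1}=|v|_\eta-\lambda. \tag{8}
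$$

For general $x$ and $0\le t<\|x\|$, let $v_t(i)=\operatorname{sgn}(x_i)\mathbf 1\{|x_i|>t\}$. Each $v_t$ is nonzero, and $|v_t|_\eta=\sum_j\eta^{j-1}\mathbf 1\{|x|_{(j)}>t\}$. Thus
$$
x=\int_0^{\|x\|}v_t\,dt,\qquad |x|_\eta=\int_0^{\|x\|}|v_t|_\eta\,dt .
$$
The triangle inequality and (8) give
$$
N(Lx)\le|x|_\eta-\lambda\|x\|\le(1-\lambda/2)|x|_\eta .
$$
Replacing $x$ by $x-ce$ leaves $N(Lx)$ unchanged, and minimizing over $c$ proves the lemma. ∎

**Lemma D.2** (Solution and drift). *Let $F$ have unichain differences, let $f$ satisfy Assumption 2, and define the Lipschitz map $h(x)=Fx-f(x)e-x$. There is exactly one pair $(g,x^*)$ with $Fx^*=x^*+ge$ and $f(x^*)=g$. Moreover, there are a Lipschitz function $\Phi$ and $\gamma\in(0,1]$ such that, for all $x$ and $0\le\alpha\le1/2$,*
$$
\|x-x^*\|\le\Phi(x),\qquad \Phi\big(x+\alpha h(x)\big)\le(1-\gamma\alpha)\Phi(x). \tag{9}
$$

*Proof.* By Lemma D.1, $(I+F)/2$ induces a strict contraction of the complete space $(\mathbb R^d/\mathbb Re,N)$. By Banach's theorem it fixes exactly one class. The vectors in this class are precisely those for which $Fx-x$ is constant, and they share the same constant $g$. Exactly one of them, $x^*$, has $f(x^*)=g$.

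Write $z=x-x^*$ and $u=f(x)-g$, and define
$$
\Phi(x)=R\,N(z)+|u|,\qquad R=4L_f/\lambda .
$$
Choose $c$ so that $z=z'+ce$ with $\|z'\|\le N(z)$. Then $u=f(x^*+z')-f(x^*)+c$, so $|c|\le|u|+L_fN(z)$. Assumption 2 forces $L_f\ge1$, and hence
$$
\|z\|\le(1+L_f)N(z)+|u|\le\Phi(x).
$$

For some $P\in\mathcal K$ we have $h(x)=(P-I)z-ue$, and $\|(P-I)z\|=\|(P-I)z'\|\le2N(z)$. Put $x^+=x+\alpha h(x)$. Lemma D.1 and Assumption 2 give
$$
N(x^+-x^*)\le(1-\lambda\alpha)N(z),\qquad |f(x^+)-g|\le(1-\alpha)|u|+2\alpha L_fN(z).
$$
Multiply the first inequality by $R$ and add the second. Since $2L_f=R\lambda/2$, this proves (9) with $\gamma=\lambda/2$. ∎

The last lemma uses Kronecker's lemma in its usual form: if $\sum_k a_k$ converges and the positive numbers $B_n$ are nondecreasing and unbounded, then $B_n^{-1}\sum_{k\le n}B_ka_k\to0$.

**Lemma D.3** (Boundedness and convergence). *Let $h$ and $\Phi$ be Lipschitz and satisfy (9) with $\gamma\in(0,1]$, and let Assumption 3 hold. Suppose that the adapted sequences $x_n$ and $M_n$ satisfy*
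$$
x_{n+1}=x_n+\alpha_n\big(h(x_n)+M_{n+1}\big),
$$
$$
\mathbb E[M_{n+1}\mid\mathcal F_n]=0,\qquad\mathbb E[\|M_{n+1}\|^2\mid\mathcal F_n]\le C'(1+\|x_n\|^2).
$$
*Then $x_n\to x^*$ almost surely.*

*Proof.* After dropping finitely many steps, we may assume that $\alpha_n\le1/2$ for all $n$. Let
$$
m_n=1+\max_{k\le n}\|x_k\|.
$$
The vectors $M_{n+1}/m_n$ are martingale differences with second moments at most $C'$. The partial sums of $\sum_n\alpha_nM_{n+1}/m_n$ therefore form an $L^2$-bounded martingale, and the series converges almost surely. Fix a sample path on which it does.

Define $W_0=0$ and $W_{n+1}=(1-\alpha_n)W_n+\alpha_nM_{n+1}$. The numbers $b_n=\prod_{k\le n}(1-\alpha_k)^{-1}$ are nondecreasing and unbounded, and so are the numbers $b_nm_n$. By Kronecker's lemma,
$$
\frac{W_{n+1}}{m_n}=\frac1{b_nm_n}\sum_{k\le n}b_km_k\,\frac{\alpha_kM_{k+1}}{m_k}\longrightarrow0 .
$$
In particular, $\|W_n\|=o(m_n)$.

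The difference $y_n=x_n-W_n$ satisfies $y_{n+1}=y_n+\alpha_n\big(h(y_n+W_n)+W_n\big)$. By (9) and the Lipschitz bounds, there is a constant $D$ with
$$
\Phi(y_{n+1})\le(1-\gamma\alpha_n)\Phi(y_n)+D\alpha_n\|W_n\| .
$$
Put $u_n=\Phi(y_n)/m_n$ and fix $\varepsilon>0$. For large $n$ we have $D\|W_n\|\le\gamma\varepsilon m_n$. Since $m_{n+1}\ge m_n$, it follows that
$$
u_{n+1}-\varepsilon\le(1-\gamma\alpha_n)(u_n-\varepsilon).
$$
As $\sum_n\alpha_n=\infty$, this gives $\limsup_n u_n\le\varepsilon$. Thus $u_n\to0$, and
$$
\|x_n-x^*\|\le\Phi(y_n)+\|W_n\|=o(m_n). \tag{10}
$$

If $m_n$ were unbounded, then $m_n=1+\|x_n\|$ for infinitely many $n$. Along those indices $\|x_n-x^*\|/m_n\to1$, contradicting (10). So $m_n$ is bounded, and (10) says that $x_n\to x^*$. ∎
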